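# The Convergence of Synchronously Parallel Boltzmann Machines: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the results of Zwietering & Aarts on the limiting distribution of Boltzmann machines with limited or full parallelism. One linear identity yields the transition probabilities, the function that is maximized, and the critical amount of parallelism. For full parallelism the proof gives the exact limit. This limit has the support originally stated, but need not be uniform when local fields vanish. A machine with three units shows that the conjectured extension to arbitrary synchronous parallelism is false.

*Keywords:* Boltzmann machines, synchronous parallelism, Markov chains, extended consensus.

## 1 Introduction

A Boltzmann machine is a network of two-state units whose random state changes favour configurations of large consensus [Ackley, Hinton & Sejnowski, 1985]. If the units act one at a time, the stationary distribution concentrates on the optimal configurations as the noise is removed [Aarts & Korst, 1989]. If they act together, changes that are favourable separately may be unfavourable jointly, and it is less clear what the machine optimizes.

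Zwietering & Aarts [1989; 1991] proposed an answer. They defined an *extended consensus function* and conjectured that the limiting distribution is uniform on its maximizers. Their main theorems assert this for *limited* parallelism, where adjacent units never act together, and for *full* parallelism, where all units always act. They also determine when the extended and the ordinary consensus have the same maximizers. These are Theorems 2, 3 and 4 of the 1989 memorandum, which is the version we compare with throughout. The first two are reached through six lemmas, a factorization theorem and five auxiliary functions. We know of no shorter treatment of the extended consensus in the literature.

The stationary distributions themselves are well known; see Aarts & Korst [1989] for limited and Peretto [1984] for full parallelism. In the latter case the shortest derivation we know writes the transition matrix as a normalized symmetric kernel [Dai Pra, Scoppola & Scoppola, 2012; Auletta et al., 2012]. We use that device and claim no novelty for it. In particular, our identity (5) corresponds to equation (4) of Auletta et al., and the product in (6) to equation (14) of Dai Pra et al. Ground states of fully parallel dynamics are discussed by Cirillo & Nardi [2003].

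Our simplification is to evaluate the extended consensus with the same identity. A single lemma then replaces all the preparatory results. The limited case reduces to a two-sided inequality, and the full case to an exact product formula. That formula also reveals a necessary correction: under full parallelism, every vanishing local field doubles the limiting weight of a maximizer. We thus obtain the original statement for every machine for which it is true, and the correct limit for all the others.

Sections 2 and 3 fix the model and prove the lemma. Section 4 contains the two convergence theorems. Section 5 treats the critical amount of parallelism and gives a counterexample to the general conjecture. Section 6 concludes. The only result used without proof is the convergence theorem for finite Markov chains.

## 2 Boltzmann Machines: Preliminaries

Let $U$ be a finite set of units and $\mathcal R=\{0,1\}^U$ the set of configurations. The biases form a vector $a\in\mathbb R^U$. The strengths of the connections between distinct units form a symmetric real matrix $W$ with zero diagonal, where $W(u,v)=0$ if $u$ and $v$ are not adjacent. (In the memorandum, $W$ is written $2B$.)

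**Definition 1** The *consensus* and the vector of *local fields* of a configuration $k$ are

$$C_k=\tfrac12\,k\cdot Wk+a\cdot k,\qquad h_k=Wk+a. \tag{1}$$

The maximum of $C$ is denoted by $C_{opt}$, and the set where it is attained by $\mathcal R_{opt}$.

Since $W$ has zero diagonal, $C_k$ is affine in each coordinate $k(u)$, with slope $h_k(u)$. Flipping unit $u$ therefore changes the consensus by

$$\Delta_k(u)=(1-2k(u))\,h_k(u). \tag{2}$$

This number depends only on the states of $u$ and its neighbours. We write $x^+=\max(x,0)$.

**Property 1** [Feller, 1950] *A finite, irreducible and aperiodic Markov chain with transition matrix $P$ has exactly one probability vector $q$ with $qP=q$, and its distribution converges to $q$ from any start.*

In particular, if $w$ is a positive vector and $w_kP_{kl}$ is symmetric in $k$ and $l$, then summing over $k$ gives $wP=w$, so $q$ is proportional to $w$.

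## 3 Synchronously Parallel Boltzmann Machines

The *generation probability* $G$ is a probability distribution on the subsets of $U$ such that every unit belongs to some set $V$ with $G(V)>0$. Let $\tau>0$ be the control parameter.

**Definition 2** In a *trial* from configuration $k$, a set $V$ is drawn from $G$. Each $u\in V$ then flips, independently of the others, with probability

$$\frac{e^{\tau\Delta_k(u)}}{1+e^{\tau\Delta_k(u)}}. \tag{3}$$

The *acceptance probability* $A_{kl}(V)$ is the probability that the outcome is $l$, given $V$. The transition matrix is $P=\sum_V G(V)A(V)$.

Let $U_{kl}$ be the set of units at which $k$ and $l$ differ. Given $V$, the possible outcomes form the set $\mathcal R_k(V)=\{l: U_{kl}\subseteq V\}$. For fixed $V$ these sets partition $\mathcal R$. Every single flip has positive probability, and so does staying in place. By Property 1 there is a unique stationary distribution $q^{(\tau)}$.

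**Definition 3** [Zwietering & Aarts, 1989] Let

$$D_{kl}=a\cdot k+k\cdot Wl+a\cdot l, \tag{4}$$

so that $D_{kl}=D_{lk}$. Let $k^V$ arise from $k$ by setting each $u\in V$ to 1 if $h_k(u)>0$ and to 0 if $h_k(u)<0$, all other states being kept. Put $S_k(V)=D_{kk^V}$. The *pseudo consensus* is $S_k=S_k(U)$, and the *extended consensus* is

$$\tilde C_k=\sum_V G(V)\,S_k(V).$$

The set of maximizers of $\tilde C$ is denoted by $\tilde{\mathcal R}_{opt}$.

**Lemma 1** *For all $k\in\mathcal R$, $V\subseteq U$ and $l\in\mathcal R_k(V)$,*

$$D_{kl}=2C_k+\sum_{u\in U_{kl}}\Delta_k(u). \tag{5}$$

*Consequently,*

$$A_{kl}(V)=\frac{e^{\tau D_{kl}}}{Z_k(V)},\quad\text{where}\quad Z_k(V)=e^{2\tau C_k}\prod_{u\in V}\bigl(1+e^{\tau\Delta_k(u)}\bigr), \tag{6}$$

*and*

$$S_k(V)=2C_k+\sum_{u\in V}\Delta_k(u)^+. \tag{7}$$

**Proof**
By (1) and (4), $D_{kl}-2C_k=h_k\cdot(l-k)$. The vector $l-k$ equals $1-2k(u)$ at $u\in U_{kl}$ and 0 elsewhere, which gives (5).

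In the product that forms $A_{kl}(V)$, every $u\in V$ contributes the denominator of (3), and only the units of $U_{kl}$ contribute its numerator. With (5), this gives (6).

Finally, $k^V$ differs from $k$ exactly at those $u\in V$ with $\Delta_k(u)>0$. So (7) is the case $l=k^V$ of (5). ∎

## 4 Main Result

Conjecture 1 of the memorandum states that $q^{(\tau)}$ tends to the uniform distribution on $\tilde{\mathcal R}_{opt}$ as $\tau\to\infty$. We now determine the limit in the two cases treated there.

### 4.1 Limited Parallelism

**Definition 4** Parallelism is *limited* if no set $V$ with $G(V)>0$ contains two distinct adjacent units.

**Theorem 1** *Under limited parallelism, $q^{(\tau)}_k$ is proportional to $e^{\tau C_k}$, and $\tilde{\mathcal R}_{opt}=\mathcal R_{opt}$. Hence $q^{(\tau)}$ tends to the uniform distribution on $\tilde{\mathcal R}_{opt}$ as $\tau\to\infty$.*

**Proof**
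Let $G(V)>0$ and $l\in\mathcal R_k(V)$. Pass from $k$ to $l$ by flipping the units of $U_{kl}$ one at a time. No two of them are adjacent, so the flip of $u$ changes the consensus by $\Delta_k(u)$. The sum in (5) is therefore $C_l-C_k$, that is,

$$D_{kl}=C_k+C_l. \tag{8}$$

By (6) and (8), $A_{kl}(V)$ is proportional to $e^{\tau C_l}$ on $\mathcal R_k(V)$. Thus

$$e^{\tau C_k}A_{kl}(V)=\frac{e^{\tau(C_k+C_l)}}{\sum_{m\in\mathcal R_k(V)}e^{\tau C_m}}$$

if $\mathcal R_k(V)=\mathcal R_l(V)$, and the left-hand side is 0 otherwise. This is symmetric in $k$ and $l$, and so is its average $e^{\tau C_k}P_{kl}$ over $V$. Hence $q^{(\tau)}_k\propto e^{\tau C_k}$.

By (7) and (8), $2C_k\le S_k(V)=C_k+C_{k^V}$. Averaging over $V$ gives

$$2C_k\le\tilde C_k\le C_k+C_{opt}.$$

So $\tilde C_k=2C_{opt}$ on $\mathcal R_{opt}$, and $\tilde C_k<2C_{opt}$ elsewhere. ∎

### 4.2 Full Parallelism

**Definition 5** Parallelism is *full* if $G(U)=1$.

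Let $z_k$ denote the number of units $u$ with $h_k(u)=0$.

**Theorem 2** *Under full parallelism,*

$$q^{(\tau)}_k\ \propto\ e^{\tau\tilde C_k}\prod_{u\in U}\bigl(1+e^{-\tau|h_k(u)|}\bigr). \tag{9}$$

*As $\tau\to\infty$, $q^{(\tau)}$ tends to the distribution on $\tilde{\mathcal R}_{opt}$ with weights proportional to $2^{z_k}$. The limit is uniform on $\tilde{\mathcal R}_{opt}$ if and only if $z_k$ is constant there, as it is when no local field vanishes.*

**Proof**
Here $P=A(U)$ and $\tilde C_k=S_k(U)$. By (6), $Z_k(U)P_{kl}=e^{\tau D_{kl}}$ is symmetric, so $q^{(\tau)}_k\propto Z_k(U)$. Apply $1+e^x=e^{x^+}(1+e^{-|x|})$ to each factor of the product in (6). By (7) and $|\Delta_k(u)|=|h_k(u)|$, the result is (9).

Divided by $\exp(\tau\max_m\tilde C_m)$, the right-hand side of (9) tends to $2^{z_k}$ on $\tilde{\mathcal R}_{opt}$ and to 0 elsewhere. ∎

**Remark.** Theorem 3 of the memorandum asserts uniformity without the condition on $z_k$, but the condition cannot be dropped. Take two units with zero biases, joined by a connection of strength $-1$. By (7), all four configurations have $S_k=0$. For $k=00,10,01,11$ we have $z_k=2,1,1,0$, so the limit is $(\frac49,\frac29,\frac29,\frac19)$. The factor is lost in Lemma 5 of the memorandum, where $\ln(2\cosh\frac{\tau h}2)-|\frac{\tau h}2|$ is taken to tend to 0. For $h=0$ it equals $\ln2$.

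## 5 Implications

Formula (7) also gives Theorem 4 of the memorandum directly.

**Definition 6** A machine is *fair* with parameter $\alpha$ if every unit belongs to the generated set with probability $\alpha$. Its *critical value* is

$$\alpha_c=\min_{k\notin\mathcal R_{opt}}\frac{2C_{opt}-2C_k}{S_k-2C_k}.$$

The denominators are nonnegative by (7). A quotient with denominator 0 and an empty minimum are both read as $+\infty$.

**Theorem 3** *For a fair machine,*

*(i) $\tilde C_k=(1-\alpha)\,2C_k+\alpha S_k$ for all $k\in\mathcal R$, and*

*(ii) $\tilde{\mathcal R}_{opt}=\mathcal R_{opt}$ if and only if $\alpha<\alpha_c$.*

**Proof**
(i) Averaging (7) over $V$ gives

$$\tilde C_k=2C_k+\alpha\sum_{u\in U}\Delta_k(u)^+=2C_k+\alpha(S_k-2C_k). \tag{10}$$

(ii) On $\mathcal R_{opt}$ no flip increases the consensus, so $\tilde C_k=2C_{opt}$ there. The two sets therefore coincide exactly when $\tilde C_k<2C_{opt}$ for all $k\notin\mathcal R_{opt}$. By (10), this says $\alpha<\alpha_c$. ∎

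### 5.1 An Application

Theorem 3 describes the function $\tilde C$, but in general this function does not describe the limit of the chain. The example below uses the known attraction of partially parallel dynamics to local optima; compare Alós-Ferrer & Netzer [2010]. That such dynamics can also miss the global optima is discussed by Ferrari, Frigessi & Schonmann [1993], following work of Trouvé.

Consider the independent set machine of Aarts & Korst [1989] on a triangle: three units with bias 1, joined pairwise with strength $-2$. Let each unit be generated independently with probability $\alpha=\frac34$. When $j$ units are on, $\Delta_k(u)$ equals $1-2j$ for a unit that is off and $2j-3$ for a unit that is on. From (10) we obtain the following values.

| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $C_k$ | $0$ | $1$ | $0$ | $-3$ |
| $\sum_u\Delta_k(u)^+$ | $3$ | $0$ | $2$ | $9$ |
| $\tilde C_k$ | $9/4$ | $2$ | $3/2$ | $3/4$ |

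Thus $\tilde{\mathcal R}_{opt}=\{000\}$, whereas $\mathcal R_{opt}$ consists of the three configurations with $j=1$.

On $\mathcal R_{opt}$ every $\Delta_k(u)$ equals $-1$, so a trial leaves $\mathcal R_{opt}$ with probability at most $3e^{-\tau}$. From any other configuration, $\mathcal R_{opt}$ is reached by flipping a set of one or two units, each with $\Delta_k(u)>0$. Exactly this set is generated with probability at least $\frac1{64}$, and all its units then flip with probability at least $\frac14$. In the stationary chain, entering and leaving $\mathcal R_{opt}$ are equally likely, so

$$\frac1{256}\sum_{k\notin\mathcal R_{opt}}q_k^{(\tau)}\le 3e^{-\tau}.$$

The stationary probability of $\tilde{\mathcal R}_{opt}$ therefore tends to 0, where the conjecture predicts 1. No local field vanishes in this machine, so the failure is unrelated to the correction in Section 4.2.

## 6 Conclusions

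The convergence theorems for limited and full parallelism, the weighted sum formula and the critical value all follow from identity (5). Its exponential gives the acceptance probability, and its value at $l=k^V$ gives $S_k(V)$. The auxiliary functions $E$, $F$, $J$ and $f$ of the memorandum are not needed. Neither are its product-to-sum identity for hyperbolic cosines and its asymptotic expansion of their logarithms.

The theorems on limited parallelism and on fair machines hold as originally stated. The theorem on full parallelism holds with the weights $2^{z_k}$ in place of uniform weights. For general generation probabilities, the limiting distribution may give no mass at all to the maximizers of the extended consensus.
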